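# Spurious finite element solutions of non-monotone semilinear elliptic equations on exponentially fine meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fine a quasi-uniform mesh must be for the piecewise linear Galerkin approximation of $-\Delta y+b\cdot\nabla y+f(x,y)=u$ to be unique for every non-decreasing $f$. For $b=\lambda(x_1,x_2,0)$ in a cube and large $\lambda$, the linear theory only requires $h$ to be polynomially small in $1/\lambda$. Nevertheless, every mesh with $\exp(-c\lambda)\le h\le\lambda^{-5}$ carries spurious solutions for $f=a_0(x)y^3$. The coefficient $a_0$ depends on the mesh, and it is smooth, positive and as small as we wish. These solutions produce spurious local minimizers of a discrete control problem with bounded controls. For bounded $b$ with square integrable divergence, we show that a single exponential condition on $h$, in terms of the constants of the linear operator, gives uniqueness in dimension three, and that a polynomial condition gives it in dimension two. In dimension four or higher, uniqueness can fail on all sufficiently fine meshes of a given sequence, with fixed smooth data.

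**Mathematics Subject Classification** 65N30 · 65N12 · 35J61 · 49M25

## 1 Introduction

Consider the optimal control problem

$$\text{(P)}\qquad \min_{u\in U_{\rm ad}}\mathcal J(y_u,u),\qquad \mathcal J(y,u)=\frac12\int_\Omega (y-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx,$$

with $y_d\in L^2(\Omega)$, $\nu>0$ and $U_{\rm ad}=\{u\in L^2(\Omega):|u|\le1\}$. The state $y_u$ solves

$$\mathcal Ay+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad \mathcal Ay=-\Delta y+b\cdot\nabla y,\tag{1.1}$$

where $f$ is non-decreasing in $y$. Although $\mathcal A$ need not be coercive, a comparison principle makes (1.1) uniquely solvable [4].

Casas, Mateos and Rösch [5] studied the finite element approximation of this problem. For bounded, globally Lipschitz $f$, they proved that the discrete state is unique when $h$ is below an explicit threshold. This threshold depends polynomially on the constants of $\mathcal A$ and $f$. For general $f$, such as $a_0(x)y^3$, they proved uniqueness among the discrete states that satisfy a given bound, and left open whether there are others. Our purpose is to show that in dimension three the restriction on $f$ cannot be removed without an exponential loss in the threshold.

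Our example is

$$\Omega=(-1,1)^n,\qquad b(x)=\lambda(x_1,x_2,0,\dots,0),\qquad \lambda\text{ large}.\tag{1.2}$$

In Sect. 3 we prove that, for $n=3$, every quasi-uniform mesh with $\exp(-c_0\lambda)\le h\le\lambda^{-5}$ admits a smooth positive reaction coefficient for which the Galerkin matrix is singular. This happens although the constants of $\mathcal A$ used in [5] are polynomial in $\lambda$. For $n\ge4$ the lower restriction on $h$ disappears. In Sect. 4 we deduce non-uniqueness for the semilinear equation.

The mechanism is as follows. A reaction concentrated at a point of an edge fixes a negative ratio between the values at the two ends. Along a tree of edges, such constraints form a rigid lever. The convection carries a signal from the axis $x_1=x_2=0$ to a grid of thin wires, and the lever carries it back. The coupling between a wire and its surroundings is of order $1/|\log h|$, so it survives on extremely fine meshes.

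Section 5 contains a converse for $n\le3$. For (1.2) with $n=3$, it gives uniqueness for all admissible $f$ and $u$ when $h\le\exp(-\lambda^{\gamma'})$, for some $\gamma'$. Thus the single exponential form of the threshold is correct. We do not determine the optimal power of $\lambda$. Section 6 returns to (P).

Let us comment on earlier work. The closest results we know are those of [5], which build on Schatz's duality argument [14]. Linear non-coercive Neumann control problems are treated in [2], and general monotone nonlinearities without convection in [15]. For discrete uniqueness and non-uniqueness in coercive quasilinear equations see [1,11], and for unstable meshes in the presence of sign-changing diffusion see [8].

Several of our tools are borrowed. Testing with a positive solution of the adjoint equation is the invariant measure argument described in [9]. We also use superapproximation [10] and hole filling [16]. Our determinant argument is related to the theory of nonlinear networks [13]. The capacity of thin obstacles, and the non-local effects of fibres in dimension three, are familiar from homogenization [3,6].

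NOTATION: We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_D$ for that of $L^2(D)$. Functions in $H_0^1(\Omega)$ are extended by zero. We set

$$\mathcal A^*\varphi=-\operatorname{div}(\nabla\varphi+b\varphi),\qquad a(y,z)=\int_\Omega\big(\nabla y\cdot\nabla z+(b\cdot\nabla y)z\big)\,dx .$$

## 2 Preliminary results

**Assumption 1** $\Omega\subset\mathbb R^n$ is a bounded convex polytope, $b\in L^\infty(\Omega)^n$ and $\operatorname{div}b\in L^2(\Omega)$.

**Assumption 2** $f$ is a Carathéodory function, non-decreasing in $y$, and $\sup_{|y|\le t}|f(\cdot,y)|\in L^2(\Omega)$ for every $t>0$.

The next result follows from Corollary 2.6, Theorem 2.7 and Lemma 2.8 of [4], in the numbering of the arXiv version. The last statement is the dual form of the comparison principle.

**Theorem 2.1** *Let $n\in\{2,3\}$ and let Assumptions 1 and 2 hold. For every $u\in L^2(\Omega)$, (1.1) has a unique solution in $H_0^1(\Omega)\cap C(\bar\Omega)$. The operator $\mathcal A^*:H^2(\Omega)\cap H_0^1(\Omega)\to L^2(\Omega)$ is an isomorphism, and its inverse preserves non-negativity.*

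We denote the norm of this inverse by $K_{\mathcal A}$.

Fix $\tau>0$. A *mesh* is a conforming simplicial partition of $\bar\Omega$, with maximal diameter $h\le1$, in which every simplex contains a ball of radius $\tau h$. The constants $C,c>0$ depend only on $\Omega$ and $\tau$. Let $Y_h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$, with nodal basis $\{\phi_i\}$, and let $I_h$ be nodal interpolation. The discrete state equation is

$$y_h\in Y_h,\qquad a(y_h,z)+\int_\Omega f(x,y_h)z\,dx=\int_\Omega uz\,dx\quad\forall z\in Y_h.\tag{2.1}$$

If $z\in Y_h$ has a zero in a simplex $T$, then

$$\max_T|z|\le h\,|\nabla z_{|T}|.\tag{2.2}$$

**Lemma 2.2** *Let Assumption 1 hold, and let $y\in H_0^1(\Omega)$, $z\in Y_h$ and $\psi\in W^{2,\infty}(\Omega)$. Then*

$$a(y,\psi z)=\int_\Omega\big(\psi\nabla y\cdot\nabla z+z(\nabla\psi+\psi b)\cdot\nabla y\big),\qquad a(z,\psi z)=\int_\Omega\Big(\psi|\nabla z|^2+\frac12(\mathcal A^*\psi)z^2\Big).\tag{2.3}$$

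*If $h\|b\|_{L^\infty}\le1$, then*

$$|a(y,\psi z-I_h(\psi z))|\le Ch\|\psi\|_{W^{2,\infty}}\|\nabla y\|\|\nabla z\|.\tag{2.4}$$

*For $n\le3$ the same holds for $\psi\in H^2(\Omega)$, with $h^{1/2}\|\psi\|_{H^2}$ in place of $h\|\psi\|_{W^{2,\infty}}$.*

*Proof* The identities follow from the product rule and integration by parts. They are valid for all $z\in H^1_0(\Omega)$. Next, $|a(y,v)|\le\|\nabla y\|(\|\nabla v\|+h^{-1}\|v\|)$, and on each simplex

$$|D^2(\psi z)|\le|D^2\psi||z|+2|\nabla\psi||\nabla z|.$$

The local interpolation estimate in $W^{2,\infty}$ and the equivalence of norms on affine functions give (2.4). For $n\le 3$, use the interpolation estimate in $H^2$, the bound $\|\nabla\psi\|_{L^6}\le C\|\psi\|_{H^2}$, and the inverse estimate $\|z\|_{L^\infty}+\|\nabla z\|_{L^3}\le Ch^{-1/2}\|\nabla z\|$. □

## 3 Singular meshes for the linear equation

We call a mesh *singular* if there exist a strictly positive $\mu\in C^\infty(\bar\Omega)$ and $e\in Y_h\setminus\{0\}$ such that

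$$a(e,z)+\int_\Omega\mu ez\,dx=0\quad\forall z\in Y_h.\tag{3.1}$$

**Theorem 3.1** *Consider (1.2) with $n=3$. There exist $\lambda_0,c_0>0$, depending only on $\tau$, such that for $\lambda\ge\lambda_0$ every mesh with $\exp(-c_0\lambda)\le h\le\lambda^{-5}$ is singular.*

The proof requires four lemmas. We put

$$r=(x_1^2+x_2^2)^{1/2},\qquad\sigma=\lambda^{-1/2},\qquad L=|\log h|,$$

and assume that $\lambda$ is large, $h\le\lambda^{-5}$ and $1\le L\le\lambda$.

We first describe the wires. Divide $D=[\frac14,\frac12]\times[0,\frac14]^2$ into cubes of side $\rho=1/(4\lceil\sqrt{\lambda L}\,\rceil)$, and define:

- $S_1$, the union of the edges of these cubes;
- $S_3=\{(0,0)\}\times[-1,1]$, the axis, and $S_2=S_3\cap\{|x_3|\le\frac12\}$;
- $S_0=[0,\frac14]\times\{(0,0)\}$, which joins $S_2$ to $S_1$.

Let $\mathcal G_k$ be the graph formed by the vertices and edges of the simplices that meet the closed $h$-neighbourhood of $S_k$, and let $W_k$ be its vertex set. The graphs $\mathcal G_0,\mathcal G_1,\mathcal G_2$ are connected and contain only interior nodes. The set $W_0$ meets both $W_1$ and $W_2$. Since $W_k$ lies within distance $2h$ of $S_k$,

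$$h^{n-2}\,\#W_1\le C\lambda L,\qquad h^{n-2}\,\#W_2\le C.\tag{3.2}$$

A function $z\in Y_h$ that vanishes on $W_k$ vanishes in the $h$-neighbourhood of $S_k$. Along a ray that starts on $S_k$, we then have

$$z(s)^2\le\log(s/h)\int_h^s|\partial_tz|^2\,t\,dt\qquad(s\ge h).$$

We integrate in polar coordinates, over discs around the axis and over the square cross-sections of the cubes. This gives, with some constant $C_1\ge1$,

$$\int_{r<\sigma}z^2\le C_1\frac L\lambda\int_{r<2\sigma}|\nabla z|^2\quad\text{if }z=0\text{ on }W_3,\tag{3.3}$$

$$\|z\|_D^2\le\frac C\lambda\|\nabla z\|_D^2\quad\text{if }z=0\text{ on }W_1.\tag{3.4}$$

Next we introduce a weight. For $0\le r\le\sqrt2$ let

$$\Phi(r)=\lambda\big(3\min\{\lambda r^2,1\}-r^2\big),\qquad G(r)=\exp(-\lambda r^2/2),\qquad M=45C_1\lambda L,$$

$$\psi_1(r)=\int_0^r\frac{G(r)}{G(s)}\frac{\Phi(s)}s\,ds,\qquad\psi=MG+\psi_1,\qquad\|z\|_\psi^2=\int_\Omega\psi|\nabla z|^2+\lambda\|z\|^2 .$$

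**Lemma 3.2** *We have*

$$\tfrac12\le\psi\le C\lambda^2,\quad\psi_1\le\frac C{r^2+\sigma^2},\quad|\nabla\psi+\psi b|\le3\lambda^{3/2},\quad\|\psi\|_{W^{2,\infty}}\le C\lambda^4.\tag{3.5}$$

*If $z\in Y_h$ vanishes on $W_3$, then*

$$a(z,I_h(\psi z))\ge\tfrac14\|z\|_\psi^2,\tag{3.6}$$

$$M\int_\Omega G|z|\le CL\lambda^{-1/2}\|z\|_\psi.\tag{3.7}$$

*Proof* Observe that

$$\frac\lambda2\le\frac{\Phi(s)}{s^2}\le\frac{6\lambda}{s^2+\sigma^2},\qquad\int_0^r\frac{G(r)}{G(s)}\,s\,ds=\frac{1-G(r)}\lambda .$$

Hence $\psi_1\ge(1-G)/2$. Splitting the integral at $r/2$ gives

$$\psi_1\le3\lambda\exp(-3\lambda r^2/8)+\frac{24}{r^2+\sigma^2}.$$

This proves the first two bounds in (3.5). The other two follow from the identity $\nabla\psi+\psi b=r^{-2}\Phi(r)(x_1,x_2,0)$ and its derivative. The same identity yields

$$\mathcal A^*\psi=\mathcal A^*\psi_1=-\Phi'(r)/r=2\lambda-6\lambda^2\mathbf 1_{\{r<\sigma\}}.\tag{3.8}$$

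For $r<2\sigma$ we have $\psi\ge M\exp(-2)$. By (3.3) and the choice of $M$,

$$3\lambda^2\int_{r<\sigma}z^2\le\frac12\int_\Omega\psi|\nabla z|^2.$$

So (2.3) gives $a(z,\psi z)\ge\frac12\|z\|^2_\psi$. Since $h\lambda^4\le1/\lambda$, (2.4) gives (3.6).

For $\sigma/2<s<\sigma<r$, we have $|z(r)|\le|z(s)|+\int_{\sigma/2}^r|\partial_tz|\,dt$ along each ray. Multiply by $G(r)r$, integrate in $r$, and average in $s$. After integration in the remaining variables,

$$\int_\Omega G|z|\le C\int_{r<\sigma}|z|+C\sigma\int_\Omega G|\nabla z|\le C\sigma^2L^{1/2}\|G^{1/2}\nabla z\|.$$

The last step uses the Cauchy–Schwarz inequality and (3.3). Since $MG\le\psi$, this implies (3.7). □

Let $W$ be the set of interior nodes in $W_0\cup W_1\cup W_3$, which contains $W_2$, and let

$$V_0=\{z\in Y_h:z=0\text{ on }W\}.$$

By (3.6), the matrix of $a$ on $V_0$, multiplied by a positive diagonal matrix, has positive definite symmetric part. Therefore

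$$\det(a|_{V_0})>0.\tag{3.9}$$

Recall that the sign of the determinant of a bilinear form does not depend on the basis.

Let $X$, $X_1$ and $X_2$ be the spans of the basis functions associated with $W$, $W_1$ and $W_2$. For $w\in X$, let $Hw$ be the unique element of $w+V_0$ such that $a(Hw,z)=0$ for all $z\in V_0$. Define

$$q(w,w')=a(Hw,w')=a(Hw,Hw'),\qquad|w|_h^2=h^{n-2}\sum_{x\in W}w(x)^2 .$$

Notice that $\|\nabla w\|+\lambda\|w\|\le C|w|_h$.

**Lemma 3.3** *The estimate $|q(w,w')|\le C|w|_h|w'|_h$ holds on $X_1\times X_1$, on $X_2\times X_2$ and on $X_1\times X_2$.*

*Proof* By (3.5), $\max_T\psi\le2\min_T\psi$ on every simplex. Put $z=Hw-w\in V_0$. If $w\not\equiv0$ on $T$, then $z$ vanishes at a vertex of $T$, and (2.2) gives

$$|\nabla I_h(\psi z)|+\lambda|I_h(\psi z)|\le C\psi|\nabla z|\quad\text{on }T.$$

By (3.6),

$$\tfrac14\|z\|_\psi^2\le-a(w,I_h(\psi z))\le C\|\psi^{1/2}\nabla w\|\,\|z\|_\psi .$$

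Thus $\|\psi^{1/2}\nabla Hw\|\le C\|\psi^{1/2}\nabla w\|$, and

$$|q(w,w')|\le C\|\psi^{1/2}\nabla w\|\big(\|\psi^{-1/2}\nabla w'\|+\lambda\|\psi^{-1/2}w'\|\big).$$

Finally, $\psi$ is comparable to $1$ on the simplices touching $W_1$, and to $M\ge1$ on those touching $W_2$. □

The fourth block of $q$ describes the transport from the axis to the grid. The lever enters in the following estimate for it.

**Lemma 3.4** *If the mesh is not singular, then $|q(w_2,w_1)|\le C|w_2|_h|w_1|_h$ for all $w_1\in X_1$ and $w_2\in X_2$.*

*Proof* *Step 1. Point constraints.* The determinant of the form in (3.1) is positive when $\mu$ is a large constant. By hypothesis it never vanishes on the convex set of smooth positive $\mu$, so it is positive on that set.

Let $P\subset\Omega$ be finite and $B(y,z)=\sum_{p\in P}y(p)z(p)$. Approximating point masses by smooth positive functions, we get $\det(a+tB)\ge0$ for all $t>0$. Let $V_P=\{z\in Y_h:z=0\text{ on }P\}$ have codimension $k$, and let $V'$ be a complement. The form $B$ has kernel $V_P$ and is positive definite on $V'$. In a basis adapted to this splitting,

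$$\det(a+tB)=t^k\det(B|_{V'})\det(a|_{V_P})+O(t^{k-1})\qquad(t\to\infty).$$

Hence $\det(a|_{V_P})\ge0$.

*Step 2. Trees.* Let $\mathfrak T$ be a tree of mesh edges with vertices in $W$. Suppose that $w\in X$ vanishes at the nodes outside $\mathfrak T$ and has strictly opposite signs at the ends of each edge of $\mathfrak T$. Let $P$ consist of the nodes of $W$ outside $\mathfrak T$ and the zero of $w$ on each edge of $\mathfrak T$.

A function belongs to $V_P$ exactly when its values on $W$ are a multiple of those of $w$. Thus $V_P=V_0\oplus\mathbb RHw$. The matrix of $a$ is block triangular for this splitting, with determinant $q(w,w)\det(a|_{V_0})$. By Step 1 and (3.9), $q(w,w)\ge0$.

Give the vertices of $\mathfrak T$ two colours, different at the ends of each edge. By continuity, $q(w,w)\ge0$ whenever $w$ is non-negative on one colour class, non-positive on the other, and zero at all other nodes.

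*Step 3. Two trees joining the axis and the grid.* Fix spanning trees $\mathfrak T_1,\mathfrak T_2$ of $\mathcal G_1,\mathcal G_2$. Let $p_0,\dots,p_m$ be a shortest path in $\mathcal G_0$ from $W_2$ to $W_1$. Then $m\ge4$. Let $p$ be a third vertex of a simplex defining $\mathcal G_0$ that contains the edge $p_1p_2$. By minimality, $p$ belongs neither to the path nor to $W_1\cup W_2$.

Join $\mathfrak T_1$ and $\mathfrak T_2$ by the path, either with or without the detour $p_1,p,p_2$. The two resulting trees realize both relative colourings of $\mathfrak T_1$ and $\mathfrak T_2$.

Suppose first that each $w_k$ has one sign and that its non-zero nodal values lie in one colour class of $\mathfrak T_k$. For every $t\in\mathbb R$, Step 2 applies to $w_2+tw_1$ on one of the two trees. So $q(w_2+tw_1,w_2+tw_1)\ge0$ for all $t$, and

$$|q(w_2,w_1)+q(w_1,w_2)|\le2\sqrt{q(w_1,w_1)q(w_2,w_2)} .$$

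Lemma 3.3 gives the claim for such functions. Any element of $X_k$ is a sum of four of them with disjoint nodal supports. □

**Lemma 3.5** *There exists $U_h\in Y_h$, vanishing on $W\setminus(W_1\cup W_2)$, such that $0\le U_h\le1$, $\|U_h\|_D\ge c$, $\|\nabla U_h\|_D\le C$, and*

$$|a(U_h,I_h(\psi z))|\le C\big(\lambda^{1/4}+L\lambda^{-1/2}\big)\|z\|_\psi\tag{3.10}$$

*for every $z\in Y_h$ that vanishes on $W_3$.*

*Proof* *Step 1. A smooth profile.* Fix $k\in C_c^\infty(-\frac13,\frac13)$ with $0\le k\le1$ and $k=1$ on $[-\frac14,\frac14]$. Set

$$\omega(s)=\exp(\lambda(s^2-1)/2),\qquad U=k(x_3)(1-\omega(x_1))(1-\omega(x_2)).$$

Since $\omega''-\lambda s\omega'=\lambda\omega$, we have $|\mathcal AU|\le C+\lambda\omega(x_1)+\lambda\omega(x_2)$. Moreover, $G\omega(x_i)\le\exp(-\lambda/2)$ for $i=1,2$.

From (3.5) we get $\|\psi_1\|^2\le C\lambda$. We also get $\|\psi_1\omega(x_i)\|^2\le C/\lambda$. Indeed, $\omega(x_i)$ is exponentially small for $|x_i|\le\frac12$, while $\psi_1\le C$ elsewhere and $\int_{-1}^1\omega^2\le2/\lambda$.

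It follows that $\psi|\mathcal AU|\le CMG+g$ with $\|g\|\le C\lambda^{1/2}$. By (3.7),

$$|a(U,\psi z)|\le C(1+L\lambda^{-1/2})\|z\|_\psi .$$

*Step 2. A cutoff around $S_0$.* Let $\eta$ equal $1$ where $\operatorname{dist}(x,S_0)\le2h$, equal $0$ where this distance is at least $h^{1/2}$, and be affine in the logarithm of the distance in between. Put

$$\zeta=I_h(\eta U),\qquad U_h=I_hU-\zeta .$$

Then $0\le U_h\le1$, and $U_h$ vanishes on $W_0$. It also vanishes on $W_3\setminus W_2$, where $|x_3|>\frac13$.

The support of $\zeta$ lies within distance $2h^{1/2}$ of $S_0$ and has volume at most $Ch$. There $|\nabla U|\le C$, so

$$|\nabla\zeta|\le C+\frac C{L\big(h+(x_2^2+x_3^2)^{1/2}\big)} .$$

The integral of $|\nabla\zeta|^2$ over any plane $x_1=\text{const}$ is therefore at most $C/L$. In particular $\|\nabla\zeta\|\le C$. Since $U\ge\frac12$ and $|\nabla U|\le C$ near $D$, the two bounds on $D$ follow. Furthermore,

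$$\int_\Omega\psi|\nabla\zeta|^2\le\frac CL\int_{\mathbb R}\Big(M\exp(-\lambda x_1^2/2)+\frac1{x_1^2+\sigma^2}\Big)dx_1\le C\lambda^{1/2}.$$

By (2.3), (3.5) and Hölder's inequality,

$$|a(\zeta,\psi z)|\le C\lambda^{1/4}\|z\|_\psi+C\lambda^{3/2}h^{1/3}\|z\|_{L^6}\le C\lambda^{1/4}\|z\|_\psi .$$

*Step 3. Interpolation errors.* We have $\|\nabla(U-I_hU)\|\le Ch\lambda^2$ and $\|\nabla U_h\|\le C\lambda$. By Lemma 2.2 and (3.5),

$$|a(U-I_hU,\psi z)|+|a(U_h,\psi z-I_h(\psi z))|\le Ch\lambda^5\|\nabla z\|\le C\|z\|_\psi .$$

Adding the estimates of the three steps gives (3.10). □

*Proof of Theorem 3.1* Suppose that the mesh is not singular. Let $w_k\in X_k$ agree with $U_h$ on $W_k$, for $k=1,2$. By (3.2), $|w_1|_h\le C\sqrt{\lambda L}$ and $|w_2|_h\le C$.

The function $z=U_h-Hw_2$ agrees with $w_1$ on $W$. Hence it vanishes on $W_3$, and $I_h(\psi z)-I_h(\psi w_1)\in V_0$. Using (3.6), Lemmas 3.4 and 3.5, and $\psi\le C$ on $W_1$, we obtain

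$$\tfrac14\|z\|_\psi^2\le a(U_h,I_h(\psi z))-q(w_2,I_h(\psi w_1))\le C\big(\lambda^{1/4}+L\lambda^{-1/2}\big)\|z\|_\psi+C\sqrt{\lambda L}.$$

As $1\le L\le\lambda$, this yields $\|z\|_\psi^2\le C\sqrt{\lambda L}$.

On the other hand, $Hw_2=U_h-z$ vanishes on $W_1$. By (3.4),

$$c\le\|U_h\|_D\le\|z\|+C\lambda^{-1/2}\|\nabla(U_h-z)\|_D\le C\lambda^{-1/2}(1+\|z\|_\psi).$$

Combining the two estimates, we find $\lambda\le C\sqrt{\lambda L}$, that is,

$$L\ge c_1\lambda\tag{3.11}$$

with $c_1>0$ depending only on $\tau$. Any $c_0<\min\{c_1,1\}$ proves the theorem. □

The factor $L$ comes from the logarithmic capacity of a wire in dimension three. It is absent in higher dimensions.

**Theorem 3.6** *Consider (1.2) with $n\ge4$. There exists $\lambda_0$, depending only on $n$ and $\tau$, such that for $\lambda\ge\lambda_0$ every mesh with $h\le\lambda^{-5}$ is singular.*

*Proof* We repeat the argument with $L=1$ and different wires. Write $x''=(x_3,\dots,x_n)$, and set

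$$D=[\tfrac14,\tfrac12]\times[0,\tfrac14]^{n-1},\qquad\rho=(h^{n-3}/\lambda)^{1/(n-1)}\in[h,\sigma].$$

Take tensor product partitions of $D$ and of $[0,\sigma]^2\times[-1,1]^{n-2}$ into boxes with sides in $[\rho/2,\rho]$. In the second partition, let $0$ and $\pm\frac12$ be grid values for each component of $x''$. Let $S_1$ and $S_3$ be the respective unions of edges, $S_2=S_3\cap\{|x''|_\infty\le\frac12\}$, and $S_0=[0,\frac14]\times\{0\}^{n-1}$. Since $h^{n-3}\rho^{1-n}=\lambda$, (3.2) holds.

The inequality along rays is now $z(s)^2\le Ch^{3-n}\int_h^s|\partial_tz|^2t^{n-2}dt$. If $z$ vanishes in the $h$-neighbourhood of the edges of a box $Q$, it gives

$$\|z\|_Q^2\le C\rho^{n-1}h^{3-n}\|\nabla z\|_Q^2=C\lambda^{-1}\|\nabla z\|_Q^2.$$

This proves (3.4). Together with Poincaré's inequality on the discs $\{r<2\sigma\}$, it proves (3.3). The simplices touching $W_2$ lie in $\{r\le2\sigma\}$, where $\psi$ is comparable to $M$. So Lemmas 3.2–3.4 hold with the same proofs.

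In Lemma 3.5, replace $k(x_3)$ by $k(x_3)\cdots k(x_n)$, and let $\eta$ be $1$ on $W_0$ and $0$ at the other nodes. Then $\|\nabla\zeta\|^2\le Ch^{n-3}\le Ch$, and

$$|a(\zeta,\psi z)|\le C\lambda^2h^{1/2}\|\nabla z\|\le C\|z\|_\psi.$$

The rest is unchanged. A non-singular mesh would satisfy (3.11) with $L=1$, which is impossible for large $\lambda$. □

We finally check that Theorem 3.1 is not caused by an exponentially ill-conditioned operator.

**Lemma 3.7** *Consider (1.2) with $n=3$ and large $\lambda$. Then*

$$a(z,z)=\|\nabla z\|^2-\lambda\|z\|^2\ \ \forall z\in H_0^1(\Omega),\qquad\|\mathcal A\|_{\mathcal L(H_0^1,H^{-1})}\le C\lambda,\qquad K_{\mathcal A}\le C\lambda^{7/2}.$$

*For $h\le\lambda^{-5}$, the form $a$ is non-degenerate on $Y_h$. If $f$ satisfies Assumption 2 and $f(\cdot,0)=0$, then $\|y_u\|\le C\lambda^2\|u\|$.*

*Proof* The first two statements follow from $\operatorname{div}b=2\lambda$ and $|b|\le\sqrt2\lambda$. Let $\tilde\psi=\psi_1+5\lambda^2(2-x_3^2)G$. Then $\frac12\le\tilde\psi\le C\lambda^2$ and $\|\tilde\psi\|_{W^{2,\infty}}\le C\lambda^4$. By (3.8),

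$$\mathcal A^*\tilde\psi=\mathcal A^*\psi_1+10\lambda^2G\ge0.$$

Lemma 2.2 gives $a(z,I_h(\tilde\psi z))\ge\frac14\|\nabla z\|^2$ on $Y_h$, and hence non-degeneracy. Testing (1.1) with $\tilde\psi y_u$ gives the bound for $y_u$.

Taking $f=0$ and using duality, the solution of $\mathcal A^*\varphi=u$ satisfies $\|\varphi\|\le C\lambda^2\|u\|$. The formula for $a(\varphi,\varphi)$ then gives $\|\nabla\varphi\|\le C\lambda^{5/2}\|u\|$, and the equation gives $\|\Delta\varphi\|\le C\lambda^{7/2}\|u\|$. Since $\Omega$ is convex, this bounds $\|\varphi\|_{H^2}$. □

Consequently, for reaction coefficients bounded by one, the threshold given by formulas (3.10) and (3.11) of [5] is at least a fixed negative power of $\lambda$.

## 4 Non-uniqueness for the state equation

**Theorem 4.1** *Let Assumption 1 hold.*

1. *Let the mesh be singular, with $e$ as in (3.1), and let $g$ be continuous with $sg(s)>0$ for $s\ne0$. There is a strictly positive $a_0\in C^\infty(\bar\Omega)$ such that both $0$ and $e$ solve (2.1) with $f(x,y)=a_0(x)g(y)$ and $u=0$.*
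2. *Given a finite or infinite sequence of singular meshes, there is a single $f\in C^\infty(\bar\Omega\times\mathbb R)$, with $\partial_yf\ge0$ and $f(\cdot,0)=0$, such that (2.1) with $u=0$ has a solution $y_k$ with $\|y_k\|\ge k$ on the $k$-th mesh.*

*Proof* 1. Consider the set

$$\mathcal K_g=\Big\{z\mapsto\int_\Omega a_0g(e)z\,dx\ :\ a_0\in C^\infty(\bar\Omega),\ a_0>0\text{ on }\bar\Omega\Big\}\subset Y_h^*.$$

It is convex, and it is open in its linear span because $Y_h^*$ is finite dimensional. The functions $a_0|g(e)|$ are dense in the non-negative cone of $L^1(\{e\ne0\})$. Hence the closure of $\mathcal K_g$ does not depend on $g$.

Relatively open convex sets with the same closure coincide [12, Theorem 6.3]. Thus $\mathcal K_g=\mathcal K_{\rm id}$, and by (3.1) this set contains $-a(e,\cdot)$.

2\. We construct $f=\sum_ka_k(x)g_k(y)$ by induction, with $a_k$ smooth and positive, and $g_k$ smooth, bounded, non-decreasing and zero near the origin. Let $f_{k-1}$ be the sum of the terms already chosen. Take $t_k\ge k$ larger than $\|y_j\|_{L^\infty}$ for all $j<k$, and let $(\mu,e)$ satisfy (3.1) on the $k$-th mesh.

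For large $t$, choose $g_k$ vanishing on $[-t_k,t_k]$, with $|g_k(s)-s|\le t_k+1$ for $|s|\le t\|e\|_{L^\infty}$. We look for $y_k=te$ and $a_k=\mu+\xi$. Then (2.1) becomes

$$\int_\Omega\xi\,\frac{g_k(te)}t\,z=\int_\Omega\Big[\mu\Big(e-\frac{g_k(te)}t\Big)-\frac{f_{k-1}(x,te)}t\Big]z\quad\forall z\in Y_h.\tag{4.1}$$

Both sides belong to the space $Z\subset Y_h^*$ of functionals that have an integrable density vanishing on $\{e=0\}$. By density, there is a finite dimensional space of smooth functions $\xi$ on which $\xi\mapsto\int_\Omega\xi e\,(\cdot)$ is an isomorphism onto $Z$.

As $t\to\infty$, the operator on the left of (4.1) tends to this isomorphism, and the right side tends to zero. So for large $t$ there is a solution with $\mu+\xi>0$ and $\|te\|\ge k$. Later terms vanish on the range of $y_k$, and the sum defining $f$ is locally finite. □

**Corollary 4.2** *Under the hypotheses of Theorem 3.1 or Theorem 3.6, let $m\in\mathbb N$ and $\varepsilon>0$. There is a strictly positive $a_0\in C^\infty(\bar\Omega)$, depending on the mesh, with $\|a_0\|_{C^m(\bar\Omega)}\le\varepsilon$, such that (2.1) with $f=a_0y^3$ and $u=0$ has solutions $0$ and $\pm y_h$, where $\|y_h\|\ge1/\varepsilon$.*

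*Proof* Apply Theorem 4.1 with $g(s)=s^3$, and replace $(a_0,e)$ by $(t^{-2}a_0,te)$ with $t$ large. □

**Remark 4.3** The choice $g(s)=\exp(s)-1$ gives non-uniqueness for $f=a_0\exp(y)$ and $u=a_0$. For $n=3$, the second part of Theorem 4.1 provides one nonlinearity for all the meshes of a given sequence that lie in the range of Theorem 3.1. For $n\ge4$, it provides fixed smooth data with an unbounded sequence of discrete solutions as $h\to0$.

## 5 Uniqueness on finer meshes

We measure the operator by

$$N=2+\|b\|_{L^\infty}+K_{\mathcal A}\|\operatorname{div}b\|.$$

**Theorem 5.1** *Let $n\in\{2,3\}$ and let Assumptions 1 and 2 hold. There exists $\gamma>0$, depending only on $\Omega$ and $\tau$, such that (2.1) has at most one solution for each $u\in L^2(\Omega)$, provided that*

$$h\le N^{-\gamma}\ \text{ if }n=2,\qquad h\le\exp(-N^\gamma)\ \text{ if }n=3 .$$

*Proof* In both cases $h\le N^{-\gamma}$. Taking $\gamma$ large, we may assume that $N^2h^{1/4}|\log h|^{1/2}$ is smaller than any prescribed constant. In this proof we set

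$$\psi=1+(\mathcal A^*)^{-1}(\operatorname{div}b)^+,\qquad M=\max\psi,\qquad\chi=2M-\psi .$$

By Theorem 2.1, $\psi\ge1$, $\mathcal A^*\psi\ge0$ and $\|\psi\|_{H^2}+\|\psi\|_{C^{0,1/2}}\le CN$.

Suppose that $y_1\ne y_2$ solve (2.1), and let $e=(y_1-y_2)/\|\nabla(y_1-y_2)\|$. By Lemma 2.2,

$$a(e,I_h(\psi e))\ge1-CNh^{1/2}.\tag{5.1}$$

Call an edge *crossing* if $e$ has strictly opposite signs at its ends. A *cluster* is a connected component of the graph formed by all the nodes and the crossing edges.

*Step 1. If $\theta\ge0$ has oscillation at most $\delta$ on each cluster, then*

$$a(e,I_h(\theta e))\le C\delta.\tag{5.2}$$

For a cluster $\mathcal C$, put $e_{\mathcal C}=\sum_{x_i\in\mathcal C}e(x_i)\phi_i$. If $e$ changes sign on a simplex, all its vertices with $e\neq0$ belong to one cluster, so $e_{\mathcal C}$ equals $e$ or $0$ there. It follows that $e_{\mathcal C}e\ge0$ in $\Omega$. By the monotonicity of $f$, $a(e,e_{\mathcal C})\le0$.

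Subtracting from $\theta$ its minimum on each cluster, we obtain

$$a(e,I_h(\theta e))\le\delta\sum|e(x_i)|\,|a(e,\phi_i)|,$$

where the sum runs over the ends of crossing edges. By (2.2), each term is at most $C\|\nabla e\|^2_{\operatorname{supp}\phi_i}$. This proves (5.2).

Call a cluster *long* if its diameter exceeds $h^{1/2}$. On any other cluster, the oscillation of $\psi$ is at most $CNh^{1/4}$. By (5.1) and (5.2), a long cluster exists.

For a node $x$, let $d(x)$ be $h$ times the least number of non-crossing edges in a path from $x$ to a long cluster. Then $d$ is constant on clusters and changes by at most $h$ along an edge. Its piecewise linear extension satisfies $|\nabla d|\le C$. Set

$$\Omega_\rho=\{d<\rho\},\qquad E(\rho)=\|\nabla e\|^2_{\Omega_\rho},\qquad\kappa(\rho)=\begin{cases}1&\text{if }n=2,\\1+\log(\rho/h)&\text{if }n=3.\end{cases}$$

Below, $\rho$ is a positive integer multiple of $h$ with $60\rho\le h^{1/2}$.

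*Step 2. There is an integer $K\ge5$, depending only on $\tau$, such that*

$$\|e\|^2_{\Omega_{4\rho}}\le C\rho^2\kappa(\rho)E(K\rho).\tag{5.3}$$

Let $x$ be a node with $d(x)\le4\rho$, and let $B$ be the ball of centre $x$ and radius $30\rho$. Going to a long cluster and continuing inside it, we find a path from $x$ that leaves $B$ and has at most $4\rho/h$ non-crossing edges.

This path meets the spheres of centre $x$ and radii $3jh$, $1\le j<10\rho/h$, in distinct edges. At least $m=5\rho/h$ of these edges are crossing. Ordering them by radius, we get simplices $T_1,\dots,T_m\subset B$, each containing a zero of $e$, with $\operatorname{dist}(T_k,T_l)\ge h|k-l|$.

Let $\pi=m^{-1}\sum_k|T_k|^{-1}\mathbf 1_{T_k}$, and let $e_B$ be the mean of $e$ on $B$. By [7, Lemma 7.16],

$$|e(y)-e_B|\le C\int_B|\nabla e(\xi)|\,|y-\xi|^{1-n}d\xi\quad\text{for a.e. }y\in B.$$

Integrating against $\pi$ and using the Cauchy–Schwarz inequality, we get

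$$|e_B|\le\int|e|\pi+C\|\nabla e\|_B\Big(\iint\Theta(|y-y'|)\pi(y)\pi(y')\,dy\,dy'\Big)^{1/2},$$

where $\Theta(s)=1/s$ if $n=3$, and $\Theta(s)=\log(120\rho/s)$ if $n=2$. The double integral is at most

$$\frac Cm\sum_{k=1}^m\Theta(kh)\le C\rho^{2-n}\kappa(\rho).$$

By (2.2), $\int|e|\pi\le Ch^{1-n/2}m^{-1/2}\|\nabla e\|_B$. Hence $|e_B|^2\le C\rho^{2-n}\kappa(\rho)\|\nabla e\|_B^2$, and Poincaré's inequality gives $\|e\|_B^2\le C\rho^2\kappa(\rho)\|\nabla e\|^2_B$.

Now sum over a maximal $\rho$-separated set of such nodes $x$. The balls cover $\Omega_{4\rho}$ and have bounded overlap. Their intersections with $\Omega$ lie in $\Omega_{K\rho}$, because $d$ is Lipschitz. This proves (5.3).

*Step 3. A weight that is constant on the long clusters.* Let $\eta$ be piecewise linear with nodal values $\min\{1,(3-d/\rho)^+\}$, and let $z=I_h(\eta e)$. We have $\eta=1$ on the simplices that meet $\Omega_\rho$, and the simplices where $\eta\not\equiv0$ lie in $\Omega_{4\rho}$. On each simplex $T$,

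$$|\nabla z-\eta\nabla e|\le C\rho^{-1}\max_T|e|,$$

and the left side vanishes outside $\Omega_{4\rho}\setminus\Omega_\rho$. Since $M\le\chi\le2M$, (5.3) yields

$$\int_\Omega\chi\nabla e\cdot\nabla z\ge ME(\rho)-CM\big[\kappa(\rho)\,(E(K\rho)-E(\rho))\,E(K\rho)\big]^{1/2}.\tag{5.4}$$

It also yields $\|\nabla z\|+\rho^{-1}\|z\|\le C\kappa(\rho)^{1/2}$. Interpolating between $L^2$ and $L^6$, we find $\|z\|_{L^3}\le Ch^{1/4}|\log h|^{1/2}$. As $\|\nabla\chi+\chi b\|_{L^6}\le CN^2$, Lemma 2.2 gives

$$\Big|a(e,I_h(\chi z))-\int_\Omega\chi\nabla e\cdot\nabla z\Big|\le CN^2h^{1/4}|\log h|^{1/2}.\tag{5.5}$$

The function $\theta=(1-\eta)\psi+2M\eta$ equals $2M$ on the long clusters, and has oscillation at most $CNh^{1/4}$ on the others. Moreover, $I_h(\theta e)=I_h(\psi e)+I_h(\chi z)$. Combining (5.1), (5.2), (5.4) and (5.5), we obtain

$$E(\rho)+\frac1{2M}\le C\big[\kappa(\rho)\,(E(K\rho)-E(\rho))\,E(K\rho)\big]^{1/2}.\tag{5.6}$$

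*Step 4. Iteration.* Put $F_j=E(K^jh)+1/(2M)$ and $\kappa_j=\kappa(K^jh)$. By (5.6),

$$F_j^2\le C\kappa_j(F_{j+1}-F_j)F_{j+1}\qquad(0\le j\le J),$$

where $J\ge c|\log h|$. Distinguishing whether or not $F_{j+1}\le2F_j$, we deduce $F_{j+1}\ge(1+c/\kappa_j)F_j$. Since $1/(2M)\le F_j\le3/2$,

$$\prod_{j=0}^J\Big(1+\frac c{\kappa_j}\Big)\le3M\le CN .$$

For $n=2$ this implies $|\log h|\le C\log N$. For $n=3$ we have $\kappa_j\le C(j+1)$, and it implies $|\log h|^c\le CN$. Both conclusions contradict the hypothesis when $\gamma$ is large. □

**Remark 5.2** For (1.2) with $n=3$, Lemma 3.7 gives $N\le C\lambda^{9/2}$. So for large $\lambda$, uniqueness for all $f$ and $u$ holds when $h\le\exp(-\lambda^{5\gamma})$, and it fails when $\exp(-c_0\lambda)\le h\le\lambda^{-5}$. In particular, the condition for $n=3$ in Theorem 5.1 cannot be replaced by a polynomial one.

**Remark 5.3** Suppose that $f$ is continuous and that the nonlinear term is computed by nodal quadrature. Then $e(x_i)a(e,\phi_i)\le0$ at every interior node, and (5.1) alone gives uniqueness for $h\le cN^{-2}$, for both $n=2$ and $n=3$. Thus mass lumping removes the exponential loss.

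## 6 Approximation of the control problem (P)

Let $U_{{\rm ad},h}$ consist either of the piecewise constant or of the continuous piecewise linear elements of $U_{\rm ad}$. Following [5], the discrete problem is posed over pairs:

$$(\mathcal P_h)\qquad\min\{\mathcal J(y_h,u_h):(y_h,u_h)\in Y_h\times U_{{\rm ad},h}\text{ satisfies (2.1)}\}.$$

For fixed data, its global solutions are bounded and accumulate only at solutions of (P) as $h\to0$ [5, Theorem 4.1]. In the range of Theorem 3.1, its local solutions can be arbitrarily far from every admissible continuous state.

**Theorem 6.1** *Under the hypotheses of Theorem 3.1, with $\lambda_0$ large enough for Lemma 3.7, let $R>0$. There is $a_0\in C^\infty(\bar\Omega)$ with $0<a_0\le1$, depending on the mesh and on $R$, with the following property. For $f=a_0y^3$, and for every $y_d\in L^2(\Omega)$ and $\nu>0$, problem $(\mathcal P_h)$ has a local solution with $\|y_h\|>R$. In contrast, $\|y_u\|\le C\lambda^2$ for every $u\in U_{\rm ad}$.*

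*Proof* The last statement follows from Lemma 3.7. Let $\hat a_0$ and $e$ be given by Theorem 4.1 with $g(s)=s^3$. Define $\mathcal F:Y_h\to Y_h^*$ by

$$\langle\mathcal F(y),z\rangle=a(y,z)+\int_\Omega\hat a_0y^3z\,dx .$$

By Lemma 3.7, $\mathcal F'(0)$ is invertible. Hence there is $s\in(0,\|e\|)$ such that $\mathcal F$ is bounded away from zero on the sphere $\|y\|=s$.

Take $a_0=t^{-2}\hat a_0$. A feasible pair satisfies $\mathcal F(y_h/t)=u_h/t$ in $Y_h^*$. Since $U_{\rm ad}$ is bounded, for large $t$ no feasible pair has $\|y_h\|=ts$. The feasible pairs with $\|y_h\|>ts$ therefore form a closed set that is relatively open in the feasible set. This set contains $(te,0)$.

The continuous and coercive functional $\mathcal J$ attains its minimum on this set, and any minimizer is a local solution of $(\mathcal P_h)$. It remains to take $t$ so large that $ts\ge R$ and $a_0\le1$. □
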